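# No Locally Tuned Linear Time-Invariant Algorithm Solves Distributed Optimization on All Anonymous Directed Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient tracking methods for directed networks, including the quantized method Q-DGT, have step-size conditions that depend on the whole network. On undirected networks this dependence can be removed. We prove that on directed networks no linear time-invariant design removes it. If anonymous nodes have finite-dimensional states and choose their coefficients from a neighborhood of fixed radius, the algorithm fails on some strongly connected digraph with in- and out-degrees at most two. This holds even for scalar quadratic costs with equal, known curvature. Identifiers do not help if the coefficients are bounded, isolated nodes are uniformly stable, and exponentially unstable network modes are forbidden. Time-varying linear methods with a common, network-independent schedule can attain every subexponential rate, but cannot converge linearly for all admissible weights. In contrast, one clipped scalar per node, transmitted exactly, gives linear convergence on every strongly connected digraph, with step sizes that depend only on the smoothness and strong convexity constants.

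## I. Introduction

Distributed optimization is meant for networks in which no node sees the whole system. When links are one-way, doubly stochastic weights are generally unavailable. The push-pull/$\mathcal{AB}$ method [2], [3] avoids them by combining a row-stochastic matrix with a column-stochastic one, as surplus consensus [5] had done for averaging. Pu [4] made the method robust to communication errors. Xiong, Wu, You and Xie [1] then obtained Q-DGT, which converges linearly with finitely many quantization levels. Apart from gradient evaluations and quantization, all these iterations are linear and time-invariant.

Their tuning, however, is global. Remark 1 of [1] notes that the admissible step size is computed from network information, and describes this requirement as typical even without quantization. On undirected networks it is avoidable, since NIDS [6] has network-independent step sizes. Local gain conditions are also known for balanced digraphs [7]. On unbalanced digraphs, subgradient-push [8] needs no such tuning but converges sublinearly, while the step-size condition of Push-DIGing [9] depends on the network.

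Existing negative results do not decide whether a better linear design exists. Hendrickx and Tsitsiklis [10] rule out anonymous averaging when out-degrees are unknown, but that obstacle disappears once nodes know their degrees. Tegling, Bamieh and Sandberg [11] show that certain fixed-gain consensus laws lose stability as networks grow. The lower bound of [12] concerns iteration complexity. Recent work treats exact rates [13], limits of stochastic push-pull [14], and adaptive step sizes [15] for particular tracking methods. We know of no earlier result on the necessity of global tuning that covers all linear designs.

**Table I. Properties that can be combined**

| Method | Unbalanced digraphs | Linear updates | Network-independent tuning | Linear convergence |
|---|---|---|---|---|
| NIDS [6] | no | yes | yes | yes |
| Push-pull, Q-DGT [1]–[3] | yes | yes | no | yes |
| Subgradient-push [8] | yes | no | yes | no |
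| Push-DIGing [9] | yes | no | no | yes |
| Theorem 3(c) | yes | yes | yes | no |
| Theorem 4 | yes | no | yes | yes |

Can one algorithm have all four properties in Table I? We show that it cannot in two broad models of linear updates. The contributions are as follows.

1. No finite-dimensional linear time-invariant algorithm on anonymous nodes, tuned from neighborhoods of fixed radius, solves the problem on all strongly connected digraphs of degree at most two (Theorem 1). If it always converges, then on some digraph a datum is ignored, or on arbitrarily large digraphs a datum receives weight at least $1/\mathrm{polylog}(n)$ in magnitude instead of $1/n$. The impossibility extends to geometrically decaying quantization errors (Corollary 1) and, under boundedness and stability assumptions, to nodes with identifiers (Theorem 2).

2. For time-varying linear algorithms that use a common schedule and must accept arbitrary admissible weights, the threshold is exactly linear convergence. Every rate $e^{-o(k)}$ is attainable on all networks, but linear convergence is not (Theorem 3).

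3. A nonlinear algorithm with one clipped scalar per node converges linearly on every strongly connected digraph, with step sizes $1/L$ and $\mu^2/(8L)$ (Theorem 4). With doubly stochastic weights it becomes linear and time-invariant. The obstruction in Theorem 1 is therefore imbalance.

Several tools are classical. Covering graphs come from the theory of anonymous networks [16]. Low-degree polynomials on the Boolean cube go back to [17], and the potential theory of polynomial iterations is surveyed in [18].

Section II formulates the problem, and Section III describes the algorithms. Section IV contains the analysis, Section V gives examples, and Section VI concludes.

**Notation.** $\mathbf 1$ is the all-ones vector and $J=\mathbf 1\mathbf 1^{T}/n$. The spectral radius is $\rho(\cdot)$. The field of real rational functions of $\zeta$ is $\mathbb K$. For $t\in\{0,1\}^q$, $|t|=\sum_j t_j$. Local vectors are stacked as rows, with the Frobenius norm, and $F(x)=\sum_i f_i(x_i)$.

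## II. Preliminaries and Problem Formulation

### A. Graphs and Weights

Let $\mathcal G$ be a digraph on $n$ nodes. The sets $\mathcal N_i^{\rm in}$ and $\mathcal N_i^{\rm out}$ consist of $i$ together with its in-neighbors and its out-neighbors, respectively.

**Assumption 1.** $\mathcal G$ is strongly connected.

Weights $\mathcal A=[a_{ij}]$ and $\mathcal B=[b_{ij}]$ are *admissible* if $\mathcal A$ is row-stochastic, $\mathcal B$ is column-stochastic, and both are positive exactly where $j\in\mathcal N_i^{\rm in}$.

Let $\mathbb G$ be the class of strongly connected digraphs in which each node has at most two incoming and two outgoing links, not counting self-loops. Each node numbers its incoming links and its outgoing links consecutively from one. This numbering is arbitrary and is part of the digraph.

The *$r$-neighborhood* of $i$ is the subgraph induced by the nodes within $r$ hops of $i$, where hops may ignore direction. It is rooted at $i$, records directions, degrees and link numbers, and is taken up to isomorphism.

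### B. Problem Formulation

The nodes must solve
$$
\min_{x\in\mathbb R^m}\ \sum_{i=1}^n f_i(x). \tag{1}
$$

**Assumption 2.** Every $f_i$ is $\mu$-strongly convex and $L$-smooth, and the nodes know $\mu$ and $L$.

Let $x^\star$ be the minimizer. The impossibility results use only $m=1$ and
$$
f_i(x)=\tfrac{\mu}{2}(x-\theta_i)^2, \tag{2}
$$
for which $x^\star$ is the average of the data $\theta_i$.

We ask whether an algorithm can be tuned once and then solve (1) on every network. Its convergence rate may depend on the network in any way.

## III. Algorithm Development

### A. Why a Fixed Step Size Fails for Push-Pull

Push-pull is the iteration
$$
\begin{aligned}
x(k+1)&=\mathcal Ax(k)-\eta z(k),\\
z(k+1)&=\mathcal Bz(k)+\nabla F(x(k+1))-\nabla F(x(k)).
\end{aligned}
$$
Without quantization errors, Q-DGT reduces to it, with the matrices $(1-\alpha)I+\alpha\mathcal A$ and $(1-\beta)I+\beta\mathcal B$ for parameters $\alpha,\beta\in(0,1)$.

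On the complete digraph, take a positive probability vector $\varpi$ and set
$$
\mathcal A=\mathbf 1\varpi^T,\qquad \mathcal B=\varpi\mathbf 1^T,\qquad \tau=n\|\varpi\|_2^2. \tag{3}
$$
The parameter $\tau$ takes every value in $[1,n)$. For $\tau>1$ and costs (2), the modes of push-pull on $\operatorname{span}\{\mathbf 1,\varpi\}$ are the roots of
$$
(\lambda-1)\big[(\lambda-1)(\lambda+\eta\mu)^2+\eta\mu\tau\big].
$$
Suppose they lie in the closed unit disc. The sum of the roots of the cubic gives $\eta\mu\le2$. Their product then gives $\eta\mu\le1/(\tau-2)$ for $\tau>2$.

Thus the step size must shrink with $n$, although both matrices mix in one step. The matrix $\mathcal B$ concentrates many gradients at one node, and $\mathcal A$ copies the response to all nodes. This calculation leaves open whether extra states, filters or locally chosen weights could control the resulting loop gain.

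### B. Two Classes of Linear Algorithms

**Definition 1.** An algorithm is *locally tuned linear* (LTL) if there are integers $d,r\ge1$ such that, on every $\mathcal G\in\mathbb G$ with costs (2), it has the form
$$
\begin{aligned}
s_i(k+1)&=P_is_i(k)+\sum_{j\in\mathcal N_i^{\rm in}\setminus\{i\}}Q_{ij}s_j(k)+g_i\theta_i,\\
s_i(0)&=g_i^0\theta_i,\qquad x_i(k)=c_i^Ts_i(k),
\end{aligned} \tag{4}
$$
with $s_i(k)\in\mathbb R^d$. The coefficients are arbitrary functions of the $r$-neighborhood of $i$ and, for $Q_{ij}$, of the number of the incoming link.

Only finitely many $r$-neighborhoods occur in $\mathbb G$, so an LTL algorithm uses finitely many coefficient matrices there.

**Remark 1.** Error-free Q-DGT with fixed $\alpha,\beta,\eta$ and degree-based weights is LTL, with $s_i(k)=(x_i(k),y_i(k),y_i(k-1))$ in the notation of [1]. The definition also allows momentum, proximal or exact dual steps, negative weights, and different messages on different links.

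Periodic coefficients and a fixed number of exchanges per iteration are covered as well. One stores $\theta_i$ in the state and keeps one copy of the state per phase, with all but the current copy zero. Initial values that do not depend on the data are removed by subtracting the run with $\theta=0$.

**Definition 2.** An algorithm is *scheduled linear* if, on costs (2),
$$
x(k)=\mathsf P_k(\mathcal A,\mathcal B)\,\theta,
$$
where $\mathsf P_k$ is a real polynomial of degree at most $k$ in two noncommuting variables and does not depend on the network.

Here $k$ counts communication rounds. This class allows unlimited memory, any number of exchanged variables, and arbitrary time-varying coefficients common to all nodes.

### C. The Clipped Balancing Algorithm

The positive result leaves both classes through one scalar variable.

**Algorithm 1 (at node $i$).** Choose any $x_i(0)$, and set $u_i(0)=0$, $v_i(0)=1$ and $\gamma=\mu^2/(8L)$. In round $k$, broadcast $v_i(k)$ and $\hat w_i(k)=v_i(k)x_i(k)+\sigma_i(k)$, where $\sigma_i(k)$ is a quantization error, possibly zero. Then update
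$$
\begin{aligned}
v_i(k+1)&=\min\Big\{1,\ \sum_j b_{ij}v_j(k)\Big\},\\
u_i(k+1)&=u_i(k)-\gamma\Big(\hat w_i(k)-\sum_j b_{ij}\hat w_j(k)\Big),\\
x_i(k+1)&=x_i(k)-\tfrac1L\big(\nabla f_i(x_i(k))-u_i(k)\big).
\end{aligned} \tag{5}
$$

Balancing weights during optimization is an idea of Makhdoumi and Ozdaglar [19]. The last two updates are related to zero-gradient-sum methods [20] and passivity-based designs [7]. The purpose of the clipping is to normalize the balancing weights without any bound on $n$.

## IV. Convergence Analysis

### A. Test Networks

Fix an LTL algorithm and put $S_i(\zeta)=\sum_{k\ge0}s_i(k)\zeta^k$. By (4),
$$
S_i=\sum_{j\in\mathcal N_i^{\rm in}\setminus\{i\}}T_{ij}S_j+\tilde g_i\theta_i, \tag{6}
$$
where
$$
T_{ij}=\zeta(I-\zeta P_i)^{-1}Q_{ij},\qquad
\tilde g_i=(I-\zeta P_i)^{-1}\Big(g_i^0+\frac{\zeta g_i}{1-\zeta}\Big).
$$

A *lead* is a directed path of $2r+2$ nodes, each with at most one incoming and one outgoing link. A *block* is an acyclic digraph with numbered links, in- and out-degrees at most two, one source and one sink, which begins with a lead and ends with a disjoint lead. Its *closure* is obtained by linking the sink to the source, and belongs to $\mathbb G$.

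Blocks will always be attached to leads at both ends. An $r$-neighborhood that crosses an attaching link is then a plain directed path. Hence the coefficients inside a block do not depend on where the block is used.

Let $S$ be the generating function of the state feeding a block $X$, and let $\theta_X$ be the data in $X$. By (6), there are matrices $M_X,B_X,C_X$ over $\mathbb K$ such that:

- the state of the sink has generating function $M_XS+B_X\theta_X$;
- if $\theta_X=0$, the estimates in $X$ have generating function $C_XS$.

The matrix $M_X$ is a sum, over source-to-sink paths, of products with one factor $T_{ij}$ per node. In particular $M_X(0)=0$.

Write $XY$ for $X$ followed by $Y$. Then
$$
M_{XY}=M_YM_X,\qquad B_{XY}=[\,M_YB_X\ \ B_Y\,],\qquad
C_{XY}=\begin{bmatrix}C_X\\ C_YM_X\end{bmatrix}. \tag{7}
$$

For a power of two $q\ge2$, define the parallel block $[X_1,\dots,X_q]$ as follows. A lead feeds a complete binary out-tree with $q$ leaves. From leaf $j$, branch $j$ runs through a lead, then $X_j$, then another lead, to leaf $j$ of a complete binary in-tree. The root of that tree feeds a final lead. With a fixed numbering of the tree links,
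$$
M_{[X_1,\dots,X_q]}=\sum_{j=1}^q R_jM_{X_j}R_j', \tag{8}
$$
where $R_j,R_j'$ do not depend on the blocks $X_1,\dots,X_q$.

Finally, let $D_l$ be the parallel block of $2^l$ copies of one fixed path block. It has at least $2^l$ nodes. It has $2^l$ source-to-sink paths, each with only $2l+O(1)$ nodes. The proofs exploit this gap between size and depth.

### B. Local Tuning Is Impossible

The first lemma relates the limits on networks that differ in several parallel branches.

**Lemma 1.** Let $1\le p\le q$, let $b,c\in\mathbb K^p$, and let
$$
\Gamma_t=\Gamma_0+\sum_{j=1}^q t_j\Lambda_j\in\mathbb K^{p\times p},\qquad t\in\{0,1\}^q.
$$
Suppose that no $\Delta_t=\det(I-\Gamma_t)$ is identically zero, and that for a common integer $\nu$,
$$
\Delta_t=\delta_t(\zeta-1)^\nu+O(|\zeta-1|^{\nu+1}),
$$
where $\delta_t$ may vanish. Suppose also that each $\Phi_t=c^T(I-\Gamma_t)^{-1}b$ is finite at $\zeta=1$. Then
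$$
\sum_{t\in\{0,1\}^q}(-1)^{|t|}\,\delta_t\,\Phi_t(1)=0. \tag{9}
$$

*Proof:* The function $\Delta_t\Phi_t=c^T\operatorname{adj}(I-\Gamma_t)b$ is a polynomial in $t$ of degree at most $p-1<q$. Every monomial omits some $t_j$, so its alternating sum over the cube is zero. Now take the coefficient of $(\zeta-1)^\nu$. ∎

If the estimates converge on $\mathcal G$ for every $\theta$, write their limit as $W(\mathcal G)\theta$. Solving (1) requires $W(\mathcal G)=J$.

The second lemma turns convergence into a bound that is uniform over all blocks. It assumes nothing about the growth of the internal states.

**Lemma 2.** Suppose the estimates of an LTL algorithm converge for all $\mathcal G\in\mathbb G$ and all $\theta$, and no $W(\mathcal G)$ has a zero entry. Then there are blocks $U,V$, an integer $1\le p\le d$, matrices $E_1\in\mathbb K^{p\times d}$ and $E_2\in\mathbb K^{d\times p}$, and vectors $b,c\in\mathbb K^p$ with the following properties. For every block $X$, with $\Gamma_X=E_1M_XE_2$:

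(a) $\Delta_X=\det(I-\Gamma_X)$ is not identically zero, has no pole in $|\zeta|\le1$, and satisfies $|\Delta_X|\le2^p$ there.

(b) $\Phi_X=c^T(I-\Gamma_X)^{-1}b$ is finite at $1$, and $\Phi_X(1)$ is an entry of $W$ for the closure of $VXU$.

*Proof:* See Appendix A. ∎

**Theorem 1.** Suppose the estimates of an LTL algorithm converge for all $\mathcal G\in\mathbb G$ and all costs (2). Then at least one of the following holds:

(i) Some $W(\mathcal G)$ has a zero entry.

(ii) There are $c_0>0$, an integer $\nu\ge0$, and digraphs in $\mathbb G$ with arbitrarily large $n$ such that
$$
\max_{i,j}|W_{ij}(\mathcal G)|\ge c_0(\log_2 n)^{-\nu}.
$$

Consequently, no LTL algorithm solves (1) on every digraph in $\mathbb G$.

*Proof:* Suppose (i) fails, and apply Lemma 2. Fix a power of two $q\ge\max\{d,2\}$.

*Step 1: Choose a base network.* By Lemma 2(a), each $\Delta_X$ vanishes at $1$ to a finite, nonnegative order. Choose $X_1,\dots,X_q$ to minimize this order for $X=[X_1,\dots,X_q]$, and call the minimum $\nu$.

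For $l\ge1$ and $t\in\{0,1\}^q$, replace $X_j$ by $X_jD_l$ whenever $t_j=1$. Denote the resulting functions by $\Gamma_t,\Delta_t,\Phi_t$. By (7) and (8), $\Gamma_t$ is affine in $t$. By minimality, every $\Delta_t$ vanishes at $1$ to order at least $\nu$. Thus (9) holds.

The term $\delta_0\Phi_0(1)$ does not depend on $l$. It is nonzero by the choice of $\nu$ and because (i) fails.

*Step 2: Bound $\delta_t$.* Choose $R>1$ so that $E_1$, $E_2$ and the finitely many $T_{ij}$ have no pole in $1<|\zeta|\le R$. Together with Lemma 2(a), this makes $\Delta_t$ analytic on $|\zeta|\le R$.

On $|\zeta|=R$, the path expansion gives $\|M_{D_l}\|\le2^lC_1^{2l+O(1)}$. Hence $|\Delta_t|\le e^{C_2l}$ there, with $C_1,C_2$ independent of $l$ and $t$. On $|\zeta|=1$ we have $|\Delta_t|\le2^p$. For large $l$, Hadamard's three-circles theorem gives
$$
\max_{|\zeta|\le1+1/l}\ln|\Delta_t|\le p\ln2+C_2l\,\frac{\ln(1+1/l)}{\ln R}=O(1).
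$$
Cauchy's estimate on $|\zeta-1|=1/l$ now yields $|\delta_t|\le C_3l^\nu$.

*Step 3: Compare the limits.* By (9),
$$
0<|\delta_0\Phi_0(1)|\le2^qC_3\,l^\nu\max_{t\ne0}|\Phi_t(1)|.
$$
For $t\ne0$, the number $\Phi_t(1)$ is an entry of $W$ on a digraph with $n\ge2^l$ nodes. This proves (ii).

An algorithm that solves (1) has all entries of $W$ equal to $1/n$, which is incompatible with both (i) and (ii). ∎

Decaying quantization errors cannot repair the failure.

**Corollary 1.** For each LTL algorithm there is a digraph in $\mathbb G$ with the following property. For all $C>0$ and $\xi\in(0,1)$, there are data $\theta$ for which the estimates fail to converge to $x^\star$ under every additive perturbation of the state update of norm at most $C\xi^k$.

*Proof:* See Appendix B. ∎

**Remark 2.** With the scaling function $h(k)=C\xi^k$, the unsaturated quantizers of Q-DGT produce perturbations of this type. Fix $\alpha,\beta,\eta$ and any local weight rule. Then there is a digraph on which, for every such $h$, some data make Q-DGT saturate or miss the optimum, whatever the number of levels. In this sense the network dependence noted in [1, Remark 1] is necessary.

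### C. Nodes with Identifiers

Now give the nodes distinct positive integer identifiers. Let the coefficients in (4) also depend on the identifiers in the $r$-neighborhood. This permits a leader and uncoordinated step sizes.

**Theorem 2.** Suppose there are constants $C_0$ and $0<\vartheta<1$ such that always $\|P_i\|\le C_0$, $\|Q_{ij}\|\le C_0$ and $\rho(P_i)\le\vartheta$. Then, for some digraph in $\mathbb G$ and some assignment of identifiers, either the estimates fail to converge to $x^\star$ for some costs (2), or the state matrix of the network has an eigenvalue of modulus greater than one.

*Proof:* See Appendix C. ∎

**Remark 3.** The condition on $P_i$ says that a node whose incoming signals are set to zero is uniformly stable. For Q-DGT at $\eta=0$, the eigenvalues of $P_i$ are $1-\alpha(1-a_{ii})$, $1-\beta(1-b_{ii})$ and $0$. With degree-based weights, the condition therefore holds for all sufficiently small step sizes $\eta_i$, however fast they decrease with the identifier.

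### D. Time-Varying Linear Algorithms

For a scheduled linear algorithm, define the convergence factor
$$
\varrho(\mathcal A,\mathcal B)=\limsup_{k\to\infty}\|\mathsf P_k(\mathcal A,\mathcal B)-J\|^{1/k}.
$$
Linear convergence for all costs (2) means $\varrho<1$. In the next theorem, a network is a strongly connected digraph with any admissible weights, and degrees are unrestricted.

**Theorem 3.**

(a) Let $N\ge3$. If a scheduled linear algorithm has $\varrho\le1$ on all networks with at most $N$ nodes, then on some three-node network
$$
\varrho\ge\frac{\sqrt N-1}{\sqrt N+1}.
$$

(b) If a scheduled linear algorithm solves (1) on all networks, then $\varrho=1$ on some three-node network.

(c) Let $\phi(k)>0$ satisfy $\phi(k)=o(k)$. There are step sizes $\eta_k$, depending only on $\phi$, with which error-free Q-DGT satisfies $\|x_i(k)-x^\star\|=O(e^{-\phi(k)})$ on every network under Assumption 2. The implied constant depends on the instance.

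*Proof:* See Appendix D. ∎

### E. One Clipped Scalar Is Enough

**Theorem 4.** Suppose Assumptions 1 and 2 hold, $\mathcal B$ is admissible, and $\|\sigma(k)\|=O(\xi^k)$ for some $\xi\in(0,1)$. Then every $x_i(k)$ generated by Algorithm 1 converges linearly to $x^\star$.

*Proof:* See Appendix E. ∎

**Remark 4.** If $\mathcal B$ is doubly stochastic, then $v(k)=\mathbf 1$ for all $k$. On digraphs in $\mathbb G$ where each node has equal in- and out-degree, weight $1/3$ on every link gives such a matrix. On that subclass, error-free Algorithm 1 has the form (4) and solves (1).

The rate in Theorem 4 depends on the network, and the scalar $v_i$ is sent exactly. We do not construct a finite-level encoder with network-independent constants.

## V. Examples

Two calculations on the closure of $D_l$ illustrate the results.

First consider $x(k+1)=\mathcal Ax(k)$ with $x(0)=\theta$ and $a_{ij}=1/|\mathcal N_i^{\rm in}|$. The associated backward random walk spends on average $3/2$ steps at a merging node and $2$ steps at any other node. A lap therefore takes $7l/2+O(1)$ steps on average. The datum at the sink has limiting weight
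$$
\frac{2}{7l/2+O(1)}=\Theta\Big(\frac1{\log n}\Big).
$$
This is alternative (ii) of Theorem 1. In this scalar case, the product of the limiting weight and the mean lap time is constant. Identity (9) is what remains of that relation for arbitrary matrix-valued dynamics.

Next run Algorithm 1 with $b_{ij}=1/|\mathcal N_j^{\rm out}|$. By Appendix E, $v(k)$ tends to the Perron vector of $\mathcal B$ scaled to have maximum one. This vector equals $1$ on the two outer leads and $2^{-l}$ on the parallel branches. Both regions contain nodes whose $r$-neighborhood is a plain path, so an LTL algorithm must give them the same coefficients. The clipped recursion learns gains that differ by a factor of order $n$.

## VI. Conclusion

On anonymous directed networks, the dependence of gradient tracking on global information cannot be removed by any finite-dimensional linear time-invariant design. A common time-varying schedule restores convergence for all admissible weights, but not linear convergence. One nonlinear scalar recursion restores both. It remains open whether Theorem 2 holds without its boundedness and stability assumptions.

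## Appendix

### A. Proof of Lemma 2

*Step 1: Remove hidden modes.* Let $\mathcal R_X$ be the column space of $B_X$ and $\mathcal O_X$ the row space of $C_X$, both over $\mathbb K$. Choose a block $U$ maximizing $\dim\mathcal R_U$ and a block $V$ maximizing $\dim\mathcal O_V$. By (7), every block $Y$ satisfies
$$
\mathcal R_{YU}=\mathcal R_U+M_U\mathcal R_Y,\qquad
\mathcal O_{VY}=\mathcal O_V+\mathcal O_YM_V.
$$
Maximality gives $M_U\mathcal R_Y\subseteq\mathcal R_U$ and $\mathcal O_YM_V\subseteq\mathcal O_V$.

Fix $X$ and put $M=M_UM_XM_V$. Take $Y=UVX$ in the first inclusion and $Y=XUV$ in the second. Using (7) again,
$$
M\mathcal R_U\subseteq\mathcal R_U,\qquad \mathcal O_VM\subseteq\mathcal O_V.
$$
Thus $M$ preserves both $\mathcal R_U$ and $\mathcal Z=\mathcal R_U\cap\ker C_V$. Neither space depends on $X$.

The quotient $\mathcal R_U/\mathcal Z$ has dimension $p=\operatorname{rank}(C_VB_U)$. On the closure of $VXU$, the generating matrix from the data in $U$ to the estimates in $V$ is $C_V(I-M)^{-1}B_U$. If $p=0$, this matrix vanishes and $W$ has a zero entry. Hence $p\ge1$.

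Select $p$ columns $\bar B$ of $B_U$ and $p$ rows $\bar C$ of $C_V$ such that $H=\bar C\bar B$ is invertible. The columns of $\bar B$ give a basis of the quotient. In this basis, $M$ induces
$$
\Gamma_X=H^{-1}\bar CM\bar B=E_1M_XE_2,\qquad E_1=H^{-1}\bar CM_U,\quad E_2=M_V\bar B.
$$

*Step 2: Use covering networks.* Take the closure of $N$ consecutive copies of $VXU$. Put data only at the selected nodes of the last $U$, and observe the selected nodes of the first $V$. The generating matrix is
$$
\bar C(I-M^N)^{-1}\bar B=H(I-\Gamma_X^N)^{-1}. \tag{10}
$$
Both inverses exist over $\mathbb K$, because $M(0)=0$ and an invertible map induces an invertible map on the quotient. In particular $\Delta_X\not\equiv0$.

The estimates converge, so (10) has no pole in $|\zeta|<1$. Remove from this disc the finitely many poles of $H^{-1}$, $M$ and $\Gamma_X$. At every remaining point, $I-\Gamma_X(\zeta)^N$ is invertible for all $N$. So no eigenvalue of $\Gamma_X(\zeta)$ is a root of unity.

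*Step 3: Bound the eigenvalues.* Remove also the finitely many branch points of the eigenvalues. On the remaining connected domain, each eigenvalue can be continued analytically along any path. The characteristic polynomial of $\Gamma_X$ divides that of $M$, so all eigenvalues tend to zero as $\zeta\to0$.

Suppose an eigenvalue has modulus greater than one somewhere. Continue it to a point near zero. This branch is nonconstant and has modulus one at some point of the path. By the open mapping theorem, it equals a root of unity nearby, contradicting Step 2.

Therefore $|\Delta_X|\le2^p$ on the disc outside a finite set. Since $\Delta_X$ is rational, (a) follows.

For (b), let $e_1$ be the first coordinate vector, and take $b=e_1$ and $c^T=(1-\zeta)e_1^TH$. By (10) with $N=1$, $\Phi_X$ is $1-\zeta$ times the generating function of one estimate under one unit datum. By Abel's theorem, it tends to the corresponding entry of $W$ as $\zeta\uparrow1$. ∎

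### B. Proof of Corollary 1

By Theorem 1, choose a digraph and data $\theta^0$ on which the unperturbed algorithm fails. With $\chi=(s,\theta)$, write the perturbed iteration as $\chi(k+1)=\mathbf P\chi(k)+\epsilon(k)$. Let $\mathcal S$ be the subspace of initial vectors whose unperturbed trajectories satisfy $x(k)-J\theta\to0$.

Let $\Pi$ be the spectral projection of $\mathbf P$ for the eigenvalues of modulus at least one, and let $\mathbf P_u$ be the restriction of $\mathbf P$ to its range. The negative powers of $\mathbf P_u$ grow at most polynomially. Hence
$$
\bar\epsilon=\sum_{j\ge0}\mathbf P_u^{-j-1}\Pi\epsilon(j)
$$
has norm at most a constant $C'$ that depends only on $\mathbf P$, $C$ and $\xi$. Moreover,
$$
\chi(k)-\mathbf P^k(\chi(0)+\bar\epsilon)
=\sum_{j<k}\mathbf P^{k-1-j}(I-\Pi)\epsilon(j)-\sum_{j\ge k}\mathbf P_u^{k-1-j}\Pi\epsilon(j)\longrightarrow0.
$$
Convergence of the perturbed estimates to $x^\star$ thus forces $\operatorname{dist}(\chi(0),\mathcal S)\le C'$. But $\chi(0)$ is linear in $\theta$ and lies outside $\mathcal S$ for $\theta=\theta^0$. A large multiple of $\theta^0$ violates the bound. ∎

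### C. Proof of Theorem 2

Suppose that neither failure ever occurs. Fix $1<R<1/\vartheta$. By compactness of the set of allowed coefficients, every $T_{ij}$ is analytic on $|\zeta|\le R$ and satisfies $\|T_{ij}(\zeta)\|\le C_1|\zeta|$ there.

Fix a power of two $q\ge\max\{d,2\}$. Consider the closures of all blocks $[X_1,\dots,X_q]$, with all assignments of identifiers. For such a network, let $M$ be its path sum as in Section IV-A, and let $o$ be the sink. Put
$$
\Delta=\det(I-M),\qquad \Phi=(1-\zeta)c_o^T(I-M)^{-1}\tilde g_o.
$$
Then $\Delta(0)=1$, and $\Phi(1)=1/n$ by Abel's theorem.

The function $\Delta$ has no zero in $|\zeta|<1$. Otherwise a null vector of $I-M(\zeta)$, propagated through the block by (6) with zero data, would give an eigenvector of the network with eigenvalue $1/\zeta$.

Choose a network for which $\Delta$ has the smallest order of vanishing $\nu$ at $1$. Prepare $q$ copies of $D_l$ with fresh, pairwise distinct identifiers. Insert copy $j$ after $X_j$ when $t_j=1$. This changes $r$-neighborhoods only within branch $j$, independently of the other insertions. Thus $M$ is affine in $t$, while $c_o$ and $\tilde g_o$ are unchanged. Lemma 1 applies, and $\delta_0\Phi_0(1)\ne0$ does not depend on $l$.

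Fix $t$. The path expansion gives $|\Delta_t|\le e^{C_2l}$ on $|\zeta|\le R$. There are at most $2^j$ source-to-sink paths with $j$ nodes. So on a small disc about zero, independent of $l$,
$$
\|M\|\le\sum_{j\ge1}(2C_1|\zeta|)^j\le1,\qquad |\Delta_t|\le2^d.
$$

The functions $\psi_l=l^{-1}\ln|\Delta_t|$ are harmonic on the unit disc, are at most $C_2$, and vanish at zero. By Harnack's inequality they form a normal family. Any limit is nonpositive near zero and vanishes at zero, so it is identically zero by the maximum principle and analyticity. Thus $\psi_l\to0$ locally uniformly in the unit disc.

The three-circles theorem with radii $1-\varepsilon$, $1+\varepsilon$ and $R$ now gives
$$
\max_{|\zeta|\le1+\varepsilon}\ln|\Delta_t|\le\big(o(1)+O(\varepsilon)\big)\,l.
$$
Fix $\varepsilon$ so small that the right side is at most $(l/2)\ln2$ for large $l$. Cauchy's estimate gives $|\delta_t|\le\varepsilon^{-\nu}2^{l/2}$. For $t\ne0$ we have $0<\Phi_t(1)\le2^{-l}$. Letting $l\to\infty$ in (9) yields $\delta_0\Phi_0(1)=0$, a contradiction. ∎

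### D. Proof of Theorem 3

*Parts (a) and (b).* The weights (3) satisfy
$$
\mathcal A^2=\mathcal A,\quad \mathcal B^2=\mathcal B,\quad
\mathcal{ABA}=\tau\mathcal A,\quad \mathcal{BAB}=\tau\mathcal B,\quad \mathcal{AB}=\tau J.
$$
These rules reduce $\mathsf P_k(\mathcal A,\mathcal B)$ to a combination of $I,\mathcal A,\mathcal B,\mathcal{AB},\mathcal{BA}$. The coefficients are polynomials in $\tau$ that do not depend on $n$. Let $p_k(\tau)$ be the coefficient of $\mathcal{AB}$, and put $\psi_k(\tau)=1-\tau p_k(\tau)$. Then $\psi_k(0)=1$ and $\deg\psi_k\le k/2$.

For $n\ge3$ and $\tau>1$, the five matrices are linearly independent. The coefficient of $\mathcal{AB}$ in $\mathsf P_k-J$ is $-\psi_k(\tau)/\tau$. Hence
$$
\bar\varrho(\tau):=\limsup_k|\psi_k(\tau)|^{1/k}\le\varrho(\mathcal A,\mathcal B).
$$
Under the hypothesis of (a), $\bar\varrho\le1$ on $(1,N)$.

By Baire's theorem, there are a subinterval and a constant $C$ such that $|\psi_k|\le C^k$ on that subinterval for all $k\ge1$. Chebyshev's bound on polynomial growth extends this to $[1,N]$, with a larger constant.

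The harmonic measure of the complement of $[1,N]$, seen from $0$, and its Green function with pole at infinity, evaluated at $0$, are
$$
d\omega=\frac{\sqrt N\,d\tau}{\pi\tau\sqrt{(\tau-1)(N-\tau)}},\qquad
g_N=\ln\frac{\sqrt N+1}{\sqrt N-1}.
$$
By the maximum principle [21], every nonzero polynomial $\psi$ satisfies
$$
\ln|\psi(0)|\le\int\ln|\psi|\,d\omega+g_N\deg\psi.
$$
Apply this to $\psi_k$, divide by $k$, and use the reverse Fatou lemma. We obtain $\int\ln(1/\bar\varrho)\,d\omega\le g_N/2$. The integrand is nonnegative, so
$$
\int_1^2\ln\frac1{\bar\varrho(\tau)}\ \frac{d\tau}{\pi\tau\sqrt{\tau-1}}\le\frac{g_N}{2}. \tag{11}
$$
The measure in (11) has mass $1/2$. Thus $\bar\varrho(\tau)\ge e^{-g_N}$ for some $\tau\in(1,2)$. This value of $\tau$ is realized with three nodes, which proves (a).

Under the hypothesis of (b), inequality (11) holds for every $N$. Therefore $\bar\varrho=1$ almost everywhere on $(1,2)$, which proves (b).

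*Part (c).* We use the standard one-step estimate for push-pull ([1, Lemma 2] with zero errors; see also [2], [3]). Let $\Theta(k)\in\mathbb R^3$ collect the distance of the weighted average from $x^\star$, the consensus error, and the tracking error, in the norms used there. For each instance there are $c,c'>0$ and $\varsigma\in(0,1)$ such that any step $k\ge1$ with sufficiently small step size $\eta$ satisfies, entrywise,
$$
\Theta(k+1)\le G(\eta)\Theta(k),\qquad
G(\eta)=\begin{bmatrix}1-c'\eta&c\eta&c\eta\\ c\eta&\varsigma+c\eta&c\eta\\ c\eta&c&\varsigma+c\eta\end{bmatrix}.
$$
Set $w_2=1$, $w_3=2c/(1-\varsigma)$ and $w_1=2c(1+w_3)/c'$. Then $G(\eta)w\le(1-c'\eta/2)w$ for all sufficiently small $\eta$.

Choose $\eta_k=\sup_{j\ge\max\{k,1\}}\sqrt{\phi(j)/j}$, which decreases to zero. For some $k_0$ depending on the instance,
$$
\|\Theta(k)\|=O\Big(\exp\Big(-\tfrac{c'}2(k-k_0)\sqrt{\phi(k)/k}\Big)\Big).
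$$
Since $\sqrt{k\phi(k)}/\phi(k)\to\infty$, this is $O(e^{-\phi(k)})$. ∎

### E. Proof of Theorem 4

*Step 1: The weights converge.* Let $v^\star>0$ satisfy $\mathcal Bv^\star=v^\star$ and $\max_iv_i^\star=1$, with the maximum attained at $i_0$. The update of $v$ is monotone and fixes $v^\star$. Thus $v^\star\le v(k)\le\mathbf 1$, and in particular $v_{i_0}(k)=1$.

Let $\mathcal B^\circ$ be $\mathcal B$ with row $i_0$ set to zero. Then
$$
0\le v(k+1)-v^\star\le\mathcal B^\circ(v(k)-v^\star).
$$
Irreducibility of $\mathcal B$ gives $\rho(\mathcal B^\circ)<1$, so $v(k)\to v^\star$ linearly.

Put $\mathcal L=(I-\mathcal B)\operatorname{diag}(v^\star)$. The matrix $I-\mathcal L$ is nonnegative, irreducible and doubly stochastic. Hence $\ker\mathcal L=\operatorname{span}\{\mathbf 1\}$ and $\|I-\mathcal L\|_2\le1$. The latter gives
$$
\langle x,\mathcal Lx\rangle\ge\tfrac12\|\mathcal Lx\|^2. \tag{12}
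$$

*Step 2: The limiting iteration converges linearly.* On the subspace $\mathbf 1^Tu=0$, consider
$$
u^+=u-\gamma g,\qquad x^+=x-\tfrac1L(\nabla F(x)-u),\qquad g=\mathcal Lx.
$$
Let $\mathbf x^\star$ stack $n$ copies of $x^\star$, and let $u^\star=\nabla F(\mathbf x^\star)$ and $\kappa=L/\mu$. The convex conjugate $F^*$ is $1/\mu$-smooth and $1/L$-strongly convex. Define
$$
\mathcal D=F^*(u)-F^*(u^\star),\qquad e=x-\nabla F^*(u).
$$
Since $\langle\mathbf x^\star,u-u^\star\rangle=0$,
$$
\tfrac1{2L}\|u-u^\star\|^2\le\mathcal D\le\tfrac1{2\mu}\|u-u^\star\|^2. \tag{13}
$$
Smoothness of $F^*$, inequality (12) and Young's inequality give
$$
\mathcal D^+\le\mathcal D-\gamma\langle x-e,g\rangle+\frac{\gamma^2}{2\mu}\|g\|^2
\le\mathcal D-\Big(\frac\gamma4-\frac{\gamma^2}{2\mu}\Big)\|g\|^2+\gamma\|e\|^2.
$$
The gradient step contracts toward $\nabla F^*(u)$ by the factor $1-1/\kappa$. Thus $\|e^+\|\le(1-1/\kappa)\|e\|+(\gamma/\mu)\|g\|$, and by convexity of the square,
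$$
\|e^+\|^2\le(1-1/\kappa)\|e\|^2+\kappa\gamma^2\mu^{-2}\|g\|^2.
$$
Let $\mathcal V=\mathcal D+2\gamma\kappa\|e\|^2$. As $\gamma=\mu/(8\kappa)$,
$$
\mathcal V^+\le\mathcal V-\gamma\|e\|^2-\gamma\big(\tfrac14-\tfrac1{16}-\tfrac1{32}\big)\|g\|^2. \tag{14}
$$

Strong convexity of $F^*$ gives
$$
\tfrac1L\|u-u^\star\|^2\le\langle u-u^\star,\nabla F^*(u)-\mathbf x^\star\rangle
=\langle u-u^\star,(I-J)(x-e)\rangle.
$$
Also $\|(I-J)x\|\le C\|g\|$ for a network-dependent $C$, because $\ker\mathcal L=\operatorname{span}\{\mathbf 1\}$. With (13), these bounds show that $\mathcal V=O(\|e\|^2+\|g\|^2)$. By (14), $\mathcal V$ contracts by a fixed factor at each step.

*Step 3: Restore the perturbations.* Let $\chi=(x-\mathbf x^\star,u-u^\star)$, and let $\Psi$ be the limiting iteration in these coordinates. The map $\Psi$ is globally Lipschitz. By (13) and the definition of $e$, $\mathcal V$ is bounded above and below by positive multiples of $\|\chi\|^2$. So there is an integer $k_1$ with $\|\Psi^{k_1}(\chi)\|\le\frac12\|\chi\|$ throughout the subspace $\mathbf 1^Tu=0$.

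Iteration (5) stays in this subspace, since $\mathbf 1^T(I-\mathcal B)=0$. It differs from $\Psi$ only by the term
$$
-\gamma(I-\mathcal B)\big[\operatorname{diag}(v(k)-v^\star)\,x(k)+\sigma(k)\big]
$$
in the update of $u$. By Step 1, this term has norm at most $C\xi_1^k(1+\|\chi(k)\|)$ for some $\xi_1<1$. Applying the Lipschitz property over $k_1$ steps gives
$$
\|\chi(k+k_1)\|\le\big(\tfrac12+C'\xi_1^k\big)\|\chi(k)\|+C'\xi_1^k.
$$
The first factor is eventually below $3/4$, so $\chi(k)\to0$ linearly. ∎

## References

[1] Y. Xiong, L. Wu, K. You, and L. Xie, "Quantized distributed gradient tracking algorithm with linear convergence in directed networks," arXiv:2104.03649, 2021.

[2] S. Pu, W. Shi, J. Xu, and A. Nedić, "Push-pull gradient methods for distributed optimization in networks," *IEEE Trans. Autom. Control*, 2021.

[3] R. Xin and U. A. Khan, "A linear algorithm for optimization over directed graphs with geometric convergence," *IEEE Control Syst. Lett.*, 2018.

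[4] S. Pu, "A robust gradient tracking method for distributed optimization over directed networks," in *Proc. IEEE CDC*, 2020.

[5] K. Cai and H. Ishii, "Average consensus on general strongly connected digraphs," *Automatica*, 2012.

[6] Z. Li, W. Shi, and M. Yan, "A decentralized proximal-gradient method with network independent step-sizes and separated convergence rates," *IEEE Trans. Signal Process.*, 2019.

[7] M. Li, G. Chesi, and Y. Hong, "Input-feedforward-passivity-based distributed optimization over jointly connected balanced digraphs," *IEEE Trans. Autom. Control*, 2021.

[8] A. Nedić and A. Olshevsky, "Distributed optimization over time-varying directed graphs," *IEEE Trans. Autom. Control*, 2015.

[9] A. Nedić, A. Olshevsky, and W. Shi, "Achieving geometric convergence for distributed optimization over time-varying graphs," *SIAM J. Optim.*, 2017.

[10] J. M. Hendrickx and J. N. Tsitsiklis, "Fundamental limitations for anonymous distributed systems with broadcast communications," in *Proc. Allerton Conf.*, 2015.

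[11] E. Tegling, B. Bamieh, and H. Sandberg, "Scale fragilities in localized consensus dynamics," *Automatica*, 2023.

[12] L. Liang, X. Huang, R. Xin, and K. Yuan, "Understanding the influence of digraphs on decentralized optimization: Effective metrics, lower bound, and optimal algorithm," *SIAM J. Optim.*, 2025.

[13] Q. Tian, L. Chai, and J. Xu, "Exact worst-case convergence rates of distributed gradient tracking methods," arXiv:2607.23601, 2026.

[14] F. Wang, Y. He, S. Alghunaim, and K. Yuan, "On the limits of stochastic push-pull over time-varying digraphs," arXiv:2610.32422, 2026.

[15] Y. Wang, L. Ballotta, R. Carli, A. Iannelli, X. Cao, and L. Schenato, "Adaptive stepsizes with certified convergence in distributed gradient tracking with quadratic costs," arXiv:2608.03548, 2026.

[16] D. Angluin, "Local and global properties in networks of processors," in *Proc. ACM STOC*, 1980.

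[17] M. Minsky and S. Papert, *Perceptrons*. MIT Press, 1969.

[18] T. A. Driscoll, K.-C. Toh, and L. N. Trefethen, "From potential theory to matrix iterations in six steps," *SIAM Rev.*, 1998.

[19] A. Makhdoumi and A. Ozdaglar, "Graph balancing for distributed subgradient methods over directed graphs," in *Proc. IEEE CDC*, 2015.

[20] J. Lu and C. Y. Tang, "Zero-gradient-sum algorithms for distributed convex optimization: The continuous-time case," *IEEE Trans. Autom. Control*, 2012.

[21] T. Ransford, *Potential Theory in the Complex Plane*. Cambridge Univ. Press, 1995.
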